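# Edges of Random Alignment Polygons

Claude

*Autonomous unpublished manuscript*

Parametric inference attaches to a pair of sequences a polygon whose vertices are the *explanations*: the alignments that are optimal for some choice of parameters. [Mihaescu, 2005] asks whether a small error in the parameters changes the explanation, and shows how to decide this for a given pair. A change occurs when the parameter vector is normal to an edge, and the length of that edge measures the change. For sequences of length $N$ there are $O(N^{2/3})$ edges, and this is sharp in the worst case [Gusfield et al., 1994; Vinzant, 2009]. But where do the edges of a typical polygon lie? Scoring schemes used in practice have integer entries. Are they normal to edges, and are those edges long?

We show that, for two independent random sequences, *every* rational scheme in the natural range is normal to an edge of length proportional to $N$. An arbitrarily small change of parameters across such a scheme therefore alters a positive fraction of the explanation. The opposite holds for almost every scheme: the frequencies of aligned letter pairs then have a single limit along all optimal alignments [Hauser and Matzinger, 2012]. The rates in [Hauser et al., 2014] assume such uniqueness. To our knowledge, it was not previously known even that the limit shape is not a polygon.

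The main step is a pattern theorem: any prescribed pair of words appears with positive density along optimal alignments. In first-passage percolation such theorems are due to [van den Berg and Kesten, 1993; Jacquet, 2023], and local ties were used to produce corners of the time constant in [Steele and Zhang, 2003; Krishnan et al., 2023]. We borrow that strategy, but those proofs use independent edge weights. In alignment, one letter affects an entire row or column of the grid, so a modification meant for one path may help a distant competitor more.

Sections 1 and 2 state the results and reduce them to the pattern theorem. Section 3 controls the competitors, and Section 4 completes the proof.

## 1 The polygon of two random sequences

Let $\Sigma$ be an alphabet of $k\ge2$ letters. A *random word* has independent uniform letters. An alignment is a string of *columns* from $(\Sigma\cup\{-\})^2\setminus\{(-,-)\}$, each a match, a mismatch or a space. We also view it as a lattice path. The *alignment polygon* is the convex hull of the points $(\#\text{mismatches},\#\text{spaces})$.

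Give matches, mismatches and spaces the weights $0$, $\mu$ and $1$. The 2-parameter model of [Mihaescu, 2005] gives a weight $p$ to matches and $q$ to all other columns. For two sequences of length $N$, the total is
$$pN+(q-p)\,\#\text{mismatches}+(q-p/2)\,\#\text{spaces}.$$
Thus its schemes with $p<q$ and $q\ge0$ correspond to $\mu=(q-p)/(q-p/2)\in(0,2]$.

By subadditivity, the expected optimal weight for two independent random sequences, divided by $N$, converges to a concave function $\alpha(\mu)$. Corners of $\alpha$ correspond to edges of the limit of the rescaled polygons.

**Theorem 1** *For every rational $\mu\in(0,2]$ there is $c>0$ such that, for all large $N$, with probability at least $1-e^{-cN}$, two independent random sequences of length $N$ have two optimal alignments whose numbers of mismatches differ by at least $cN$.*

*Consequently $\alpha$ has a corner at every rational point of $(0,2]$ and is strictly concave on $[0,2]$. The number of vertices of the alignment polygon tends to infinity almost surely.*

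### 1.1 Metric scoring schemes

We work more generally with column weights $w$ that form a metric on $\Sigma\cup\{-\}$ and give every space weight $1$. The optimal weight $D(x,y)$ is then a metric on words [Sellers, 1974]. It is at least $\big||x|-|y|\big|$, with equality when one word is a subsequence of the other. Moreover,
$$D(zxz',zyz')=D(x,y).\tag{1}$$
Indeed, suppose an alignment of $ax$ with $ay$ does not pair the initial letters. By symmetry it starts with $(a,-)$, and the other $a$ lies in a column $(b,a)$. Removing both letters does not increase the weight, by the triangle inequality. Suffixes are treated in the same way.

We repeatedly use the *bounded differences inequality* [McDiarmid, 1989]. If $f$ depends on $m$ independent letters and changes by at most $d$ when one of them changes, then
$$\mathrm{Prob}(|f-\mathbb Ef|\ge t)\le2\exp(-2t^2/d^2m).\tag{2}$$

Let $\bar D(a,b)$ be the mean distance between independent random words of lengths $a$ and $b$, and put
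$$A(a,b)=\lim_{t\to\infty}\bar D(\lfloor at\rfloor,\lfloor bt\rfloor)/t,\qquad \xi(a,b)=A(a,b)-|a-b|,\qquad\alpha=A(1,1).$$
By subadditivity, $A$ is convex, symmetric and homogeneous, and $\bar D(a,b)\ge A(a,b)\ge\alpha(a+b)/2$. Since $\bar D$ is Lipschitz, the convergence is uniform on bounded sets.

**Lemma 2** *For $a>0$, we have $\xi(a,b)>0$ exactly when $a/k<b<ka$. There is a compact interval $B\subset(1/k,k)$ outside which $A(1,b)-\alpha(1+b)/2$ is bounded below by a positive constant.*

*Proof* Assume $a\le b$. Greedily embedding a fixed word in a random one consumes, for each letter, an independent geometric number of letters with mean $k$. Hence $\xi(a,b)=0$ for $b\ge ka$.

Suppose $b<ka$. A fixed word of length $(1-\delta)at$ embeds in a random word of length $bt$ with probability at most $e^{-ct}$, where $c>0$ does not depend on the small number $\delta$. For small $\delta$, a word of length $at$ has at most $e^{ct/2}$ subsequences of that length. So, with high probability, every alignment leaves $\delta at$ letters of the shorter word unmatched. Each adds at least the smallest mismatch weight to the lower bound $(b-a)t$. Thus $\xi(a,b)>0$.

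For $b\notin(1/k,k)$ we now have $A(1,b)=|1-b|\ge(1+b)\frac{k-1}{k+1}$. By continuity it suffices to prove $\alpha<2\frac{k-1}{k+1}$. We use a greedy alignment, in the manner of [Chvátal and Sankoff, 1975].

Let $x_1,x_2$ and $y_1$ be the next unread letters. If $x_1=y_1$, match them. Otherwise, if $x_2=y_1$, discard $x_1$ and match these. Otherwise discard $y_1$ and embed $x_1x_2$ greedily. In one such round, the number of letters consumed minus $k+1$ times the number of matches has mean
$$\frac{1-k}{k}+\frac{(2-k)(k-1)}{k^2}+\frac{(k-1)^2}{k^2}=-\frac{(k-1)^2}{k^2}<0.$$
Exchange the roles of the sequences after each round. They are then consumed at equal rates, with more than $1/(k+1)$ matches per letter, which gives the bound. $\square$

### 1.2 A small example of a tie

For $\mu=1$, the words $01$ and $10$ can be aligned optimally with either two mismatches or two spaces. Every rational weight admits such a tie. Binary words with prescribed edges also appear in [Vinzant, 2009].

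**Lemma 3** *Let $0,1\in\Sigma$, and suppose $\mu=w(0,1)$ is rational. There are nonempty words $u,v$ over $\{0,1\}$ having two optimal alignments with different numbers of mismatches.*

*Proof* Choose integers $r$ and $s\ge3$ with $r\mu=s$. Put $m=0^{s-2}1$, $z=0m$, $\tilde z=1m$, and, for large $t$,
$$u=(z^t\tilde zz)^rz^t,\qquad v=(z^tz\tilde z)^rz^t.$$
The alignment without spaces has $2r$ mismatches. Since $zu=vz$, there is also one with $2s$ spaces and no mismatches. Both have weight $2s$.

An alignment of smaller weight stays at offset less than $s$ from the main diagonal. Its number of non-matching columns is bounded independently of $t$. Inside each of the $r+1$ copies of $z^t$ it therefore matches a $1$ with a $1$, which forces offset zero. By (1), its weight is at least $rD(1m0,0m1)$.

As $\mu\le2$, an alignment of $1m0$ with $0m1$ of weight below $2\mu$ has exactly two spaces and no mismatch. The spaces must be its first and last columns, so $m0=0m$ or $1m=m1$. Neither holds, and the weight is at least $2r\mu=2s$ after all. $\square$

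## 2 Patterns in optimal alignments

Fix nonempty words $u,v$. An *occurrence* in an alignment $P$ is a string of consecutive columns that aligns $zuz'$ with $zvz'$, or $zvz'$ with $zuz'$, for some words $z,z'$. Let $\nu(P)$ be the largest number of disjoint occurrences in $P$.

**Theorem 4** *For every metric scheme $w$ and every pair $u,v$ there is $c>0$ such that, for all large $N$, with probability at least $1-e^{-cN}$, every optimal alignment $P$ of two independent random sequences of length $N$ satisfies $\nu(P)\ge cN$.*

*Proof of Theorem 1 from Theorem 4* Take $u,v$ from Lemma 3. By (1), each occurrence in an optimal alignment can be replaced, at the same weight, by matches along $z,z'$ together with either optimal alignment of $u,v$. We obtain optimal alignments with $s_1$ and $s_2\ge s_1+cN$ mismatches. Using the first at $\mu+t$ and the second at $\mu-t$ gives
$$\alpha(\mu+t)+\alpha(\mu-t)\le2\alpha(\mu)-ct\qquad(t>0).$$
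This is a corner. A concave function with dense corners is strictly concave. The claim about vertices follows from the Borel–Cantelli lemma. $\square$

The same replacement works for any metric scheme with even one rational mismatch weight. For all these schemes, the frequencies of aligned letter pairs along optimal alignments have no unique limit.

### 2.1 A penalized model

We will charge a tiny penalty for each occurrence. At one large length $n$, we show that the penalty raises the mean optimum by $n^{1-o(1)}$. This exceeds the error made in passing from $n$ to infinity.

Let $\ell$ tend to infinity through multiples of $4$, and put
$$L=\ell^3,\qquad R=L\lceil e^{\ell^2}\rceil,\qquad n=\lceil e^{\ell^{10}}\rceil,\qquad\theta=R^{-2}.$$
Constants may depend on $k,w,u,v$, but not on $\ell$. *Almost always* means with probability $1-o(1)$.

Let $h(P)=w(P)+\theta\nu(P)$, and let $H=H(X,Y)$ be the minimum of $h$ over alignments of $X$ with $Y$. Editing one column changes $\nu$ by at most $1$, so editing one letter changes $H$ by at most $3$.

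Under concatenation, $\nu$ is superadditive and gains at most $1$ at each junction. It is also at most the number of letters in the first row. Hence, if $P_2$ has at most $2R$ letters in its first row,
$$0\le h(P_1P_2P_3)-\big(h(P_1)+w(P_2)+h(P_3)\big)\le1.\tag{3}$$

Choose a minimizer of $h$ by a fixed rule and call it the *leader*. Put $g=|u|+|v|$ and $C=3g+3$. A *rival* is any alignment with $h\le H+C$. In particular, the leader is a rival.

An interval $J=(j,j']$ is a possibly empty set of consecutive positions, and $Y_J$ is the word it carries. A *window* is a factor $x=X_{(i,i']}$ together with its position. A *random window* has a uniform position, independent of $X,Y$. An alignment *crosses $x$ along $J$* if it passes through $(i,j)$ and $(i',j')$. Fix a vertex $(i,j(i))$ of the leader for each $i$, including its two endpoints. The *partner* of $x$ is the word on $(j(i),j(i')]$, again with its position.

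For a window $x=X_{(i,i']}$, define
$$\Gamma(J)=H(X_{\le i},Y_{\le j})+H(X_{>i'},Y_{>j'}),\qquad\varphi(z)=\min_J\big(\Gamma(J)+D(z,Y_J)\big).$$
The function $\varphi$ is $1$-Lipschitz for $D$ and does not depend on the letters of $x$. Write $X[z]$ for $X$ with $x$ replaced by $z$. By (3),
$$\varphi(z)\le H(X[z],Y)\le\varphi(z)+1\qquad(|z|\le2R).\tag{4}$$

## 3 Competing alignments

Let $X,Y$ be independent random words of length $n$. We intend to *repair* a window $x$ by replacing it with its partner $y$. The leader gains about $D(x,y)$, and by the triangle inequality no alignment gains more, up to a constant. Only alignments that were already rivals can therefore compete afterwards. We must answer three questions:

(i) What does the leader look like in a typical window?

(ii) In how many places can rivals cross a window?

(iii) Can a distant rival gain as much from the repair as the leader?

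The first is settled by counting block decompositions, as in [Houdré and Matzinger, 2016].

**Lemma 5** *There is $c_0>0$ with the following property. Let $\ell/2\le m\le R$, and allow $|X|$ to be any length within $\ell$ of $n$. A random window $x$ of length $m$ almost always has a partner $y$, of length $b$, satisfying*
$$m/k<b<km,\qquad\xi(m,b)\ge c_0m,\qquad D(x,y)\ge A(m,b)-m^{3/4}.$$
*Suppose also that each interval of $Y$ of length between $m/k$ and $km$ is declared exceptional with probability $o(m^{-2})$, uniformly. Then the partner is almost always not exceptional.*

*Proof* Fix an offset modulo $m$ and cut $X$ into windows $x_t$ of length $m$, with shorter pieces at the ends. For a fixed partition of $Y$ into equally many consecutive, possibly empty, pieces $y_t$, put
$$S=\sum_t\big(A(|x_t|,|y_t|)-D(x_t,y_t)\big)^+.$$
By (2), $\bar D\ge A$ and Cauchy–Schwarz, $\mathbb ES=O(n/\sqrt m)$. There are $\exp(O(n\log m/m))$ partitions. By (2) again, almost always $S\le nm^{-1/3}$ for all of them. Only $o(n/m)$ terms can then exceed $m^{3/4}$.

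For the leader's partition, almost always
$$\sum_tD(x_t,y_t)\le H\le D(X,Y)+\theta|X|=\alpha n+o(n).$$
The nonnegative numbers $A(|x_t|,|y_t|)-\alpha(|x_t|+|y_t|)/2$ therefore sum to $o(n)$. By Lemma 2, all but $o(n/m)$ windows have $|y_t|/m\in B$. Take $c_0=\min_{b\in B}\xi(1,b)$.

The partners of these windows occupy distinct intervals, while the expected number of exceptional intervals is $nkm\cdot o(m^{-2})=o(n/m)$. Finally, average over the offset. $\square$

For the second question, put
$$\psi(z)=\varphi(z)+D(x,z)-\varphi(x).$$
If a rival crosses $x$ along $J$, then $\varphi(Y_J)\le\Gamma(J)\le H+C-D(x,Y_J)$. By (4),
$$\psi(Y_J)\le C+1.\tag{5}$$
The next lemma implies that few words satisfy this inequality.

**Lemma 6** *There is $c_1>0$ such that a random window of length $\ell$ is almost always* sound, *meaning that for every $m\ge0$ the average of $\psi$ over $\Sigma^m$ is at least $c_1\ell$.*

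*Proof* Let $\bar\varphi(m)$ be the average of $\varphi$ over $\Sigma^m$. It is $1$-Lipschitz in $m$. By (2), almost always $\varphi(x)=\bar\varphi(\ell)+o(\ell)$.

Suppose first that $3\ell/4\le m\le5\ell/4$. By (2), almost always the average of $D(x,\cdot)$ over $\Sigma^m$ is at least $A(\ell,m)-o(\ell)$ for all these $m$. The average of $\psi$ is then at least $\xi(\ell,m)-o(\ell)$, which suffices by Lemma 2.

For the remaining lengths we use $D(x,z)\ge|m-\ell|$. The quantity $\bar\varphi(m)+|m-\ell|$ does not decrease as $m$ moves away from $\ell$. It is therefore enough to prove that almost always, for $m=3\ell/4$ and $m=5\ell/4$,
$$\bar\varphi(\ell)-\bar\varphi(m)\le|\ell-m|-c\ell\tag{6}$$
with a constant $c>0$.

Replace $x$ by an independent random word $x'$ of length $m$, and apply Lemma 5 to $(X[x'],Y)$. Let $y=Y_J$, of length $b$, be the partner of $x'$. By (2), (3) and (4), almost always
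$$\bar\varphi(m)\ge\varphi(x')-o(\ell)\ge\Gamma(J)+A(m,b)-o(\ell).$$
Declare an interval of length $b$ exceptional if its average distance to the words of $\Sigma^\ell$ exceeds $\bar D(\ell,b)+\ell^{3/4}$. By (2), the last part of Lemma 5 applies. So almost always
$$\bar\varphi(\ell)\le\Gamma(J)+A(\ell,b)+o(\ell).$$
Put $a=0$ if $m>\ell$, and $a=k^2\ell$ if $m<\ell$. Then $\ell$ lies between $m$ and $a$, and $A(a,b)=|a-b|$. Thus $A(a,b)-A(m,b)\le|a-m|-\xi(m,b)$. Convexity gives
$$A(\ell,b)-A(m,b)\le|\ell-m|-\xi(m,b)/4k^2.$$
This proves (6), which does not involve $x'$. $\square$

Call a window of length $R$ a *strip*. If many rivals crossed a strip in different places, all would have to read words from the same small lists, and $Y$ would be compressible. Set $M=\lceil4k^{k+1}/k!\rceil$ and $K=k^{4M\ell+1}$.

**Lemma 7** *For a random strip, almost always the following holds. Every interval along which a rival crosses the strip has length less than $MR$. All these intervals lie within at most $K$ intervals of length at most $3MR$, which we call clusters.*

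*Proof* Divide the strip into $T=R/\ell$ windows of length $\ell$. Since $R=o(n)$, Lemma 6 and Markov's inequality show that almost always at least $3T/4$ of them are sound.

A block of $k$ letters contains the whole alphabet with probability $k!/k^k$. By (2) and $\log n=o(R)$, almost always every interval of $Y$ of length $MR$ contains $2R$ disjoint such blocks. It then contains every word of length at most $2R$ as a subsequence.

Suppose a rival crosses the strip along $J$ with $|J|\ge MR$. It pays at least $|J|-R$ there. Replace a sound window $x$ by any $z\in\Sigma^{2k\ell}$ and embed the modified strip in $Y_J$. By (3) and (4),
$$\varphi(z)\le H+C+1-(2k-1)\ell.$$
All but an $o(1)$ fraction of these $z$ contain $x$ as a subsequence, so the average of $D(x,z)$ is $(2k-1)\ell+o(\ell)$. The average of $\psi$ is then $o(\ell)$, contradicting soundness. This proves the first claim.

Next, $\psi$ changes by at most $4$ when one letter changes. By (2), there is $c_2>0$ such that, for a sound window, the set
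$$U=\{z:|z|\le4M\ell,\ \psi(z)\le C+1\}$$
contains at most a fraction $e^{-c_2\ell}$ of the words of each length. Call any set of words of length at most $4M\ell$ with this property *thin*. Let $U_t$ be the set $U$ of the $t$-th window if that window is sound, and empty otherwise.

A rival's interval splits into $T$ consecutive pieces, one for each window. At most $T/4$ are longer than $4M\ell$. By (5), at least $T/2$ pieces belong to their respective sets $U_t$. In particular, the interval is nonempty.

We bound the probability that $Y$ has $K$ disjoint intervals with this property, for *some* thin sets $U_1,\dots,U_T$. There are at most $2^{KT}$ choices of the sets. Each interval has at most $n+1$ starting points, $\binom{MR+T}{T}\le(e(M\ell+1))^T$ lists of piece lengths, and $2^T$ choices of the successful pieces. Disjoint pieces are independent. The probability is therefore at most
$$\Big[(n+1)\big(4e(M\ell+1)\big)^Te^{-c_2\ell T/2}\Big]^K=o(1).$$
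A maximal disjoint family of crossing intervals thus has fewer than $K$ members, and every crossing interval meets one of them. Extend each member by $MR$ on both sides. $\square$

We can now answer the third question.

**Lemma 8** *A random window $x$ of length $L$, with partner $y$, is almost always an* anchor. *This means that every interval $J$ satisfying*
$$\Gamma(J)+D(y,Y_J)\le H-D(x,y)+C-1\tag{7}$$
*shares a position with $y$.*

*Proof* Choose $x$ by choosing a random strip and then one of its $R/L$ consecutive windows. This changes its distribution by $o(1)$. Assume the conclusions of Lemmas 5 and 7.

If (7) holds, the triangle inequality gives $\Gamma(J)+D(x,Y_J)\le H+C-1$. By (3), a rival crosses $x$ along $J$, so $J$ lies in a cluster. On the other hand, $\Gamma(J)+D(x,Y_J)\ge H-1$ by (4). Subtracting (7), we get
$$D(x,Y_J)-D(y,Y_J)\ge D(x,y)-C>\big|L-|y|\big|+c_0L/2.\tag{8}$$

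Say that a word $z$ *resonates* with $J$ if $D(z,Y_J)$ differs by more than $c_0L/4$ from its average over words of length $|z|$. That average is $1$-Lipschitz in $|z|$, so (8) forces $x$ or $y$ to resonate with $J$. By (2), a random word of length at most $kL$, independent of $Y_J$, resonates with probability at most $e^{-cL}$.

Put $s=\lceil\log n\rceil$. Consider an interval $I$ of either sequence and an interval $I'$ of $Y$, both of length at most $3MR$, and disjoint if both lie in $Y$. Almost always, for no such pair does $I$ contain $s$ disjoint factors of length at most $kL$, each resonating with a subinterval of $I'$. Indeed, conditioning on $Y_{I'}$ bounds the probability of failure by
$$2(n+1)^4\big((3MR+1)^4e^{-cL}\big)^s=o(1).$$
Take $I$ to be the strip. At most $Ks$ of its windows resonate with a subinterval of a cluster. Now take $I$ to be the partner of the strip. At most $Ks$ partners of length at most $kL$ resonate with a subinterval of a cluster disjoint from $I$. Since $2Ks=o(R/L)$, our window almost always belongs to neither group.

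In the remaining case, $y$ resonates with a disjoint interval whose endpoints lie within $5MR$ of it. A given interval of length at most $kL$ has this property with probability $O(R^2)e^{-cL}=o(L^{-2})$. The last part of Lemma 5 excludes it. $\square$

## 4 Planting a pattern

### 4.1 The effect of the penalty at one length

Write $\bar H(a,b)$ for the mean of $H$ on independent random words of lengths $a,b$.

**Lemma 9** *For large $\ell$, we have $\bar H(n,n)\ge\alpha n+n^{3/4}$.*

*Proof* Starting at a random position $i$, take consecutive windows $x_1,x_2,x_3,x_4$ of lengths $L,L^3,L^3,L$, with partners $y_1,\dots,y_4$. Call $(X,Y,i)$ *good* if:

- each $|y_t|$ is within a factor $k$ of $|x_t|$;
- $x_1$ and $x_4$ are anchors;
- neither $y_2$ nor $y_3$ has a repeated factor of length $L$.

A given interval of length at most $kL^3$ has such a repetition with probability $O(L^6k^{-L})$. By Lemmas 5 and 8, the triple is almost always good.

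For a good triple, form $X^*$ by replacing $x_1x_2x_3x_4$ with $y_1y_2\,u\,y_3y_4$. Form $Y^*$ by inserting $v$ between $y_2$ and $y_3$ in $Y$. Let $Q$ be the leader of $(X^*,Y^*)$. We claim that $Q$ contains an occurrence inside the modified block.

Put $\Delta=\sum_tD(x_t,y_t)$. Following the old leader outside the block and using (3), we get
$$h(Q)\le H-\Delta+g+1.$$
Erasing the inserted letters of $u$ and $v$ from $Q$ increases $h$ by at most $2g$. Let the resulting alignment cross $y_1,\dots,y_4$ along consecutive intervals $J_1,\dots,J_4$ of $Y$. Now restore $x_2,x_3,x_4$, aligning each $x_t$ optimally with $Y_{J_t}$. The weight increases by at most $\Delta-D(x_1,y_1)$. With $\Gamma$ taken for the window $x_1$, (3) gives
$$\Gamma(J_1)+D(y_1,Y_{J_1})\le H-D(x_1,y_1)+3g+2.$$
This is (7), so $J_1$ meets $y_1$. Hence the alignment has a vertex in the square formed by the two copies of $y_1$. That square precedes both insertions, so the vertex also lies on $Q$. In the same way, $Q$ has a vertex in the square formed by the copies of $y_4$.

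These two vertices can be joined with weight at most $4kL+g$, by matching $y_2$ and $y_3$ with themselves. By (3) and the optimality of $Q$, its portion between them has only $O(L)$ non-matching columns. It therefore stays within $O(L)$ of the diagonal that matches $y_2$ with itself.

Since $|y_2|\ge L^3/k$, there are $L$ consecutive matches whose first-row letters lie in the middle third of $y_2$. Their second-row letters also lie in $y_2$. As $y_2$ has no repeated factor of this length, the matches lie on the diagonal. The same holds for $y_3$. Between the two diagonals, $Q$ aligns $zuz'$ with $zvz'$, where $z$ is a suffix of $y_2$ and $z'$ is a prefix of $y_3$. This proves the claim.

There are at least $k^{2n}n/2$ good triples. The map $(X,Y,i)\mapsto(X^*,Y^*,i)$ is at most $e^{O(L^3)}$-to-one. Indeed, $X$ is recovered by specifying its erased block. To recover $Y$ we need the position of $v$, which is within $O(L^3)$ of the second coordinate of $Q$ at first coordinate $i+kL+1$.

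We have $|Y^*|=n+|v|$, and $|X^*|$ takes $O(L^3)$ values, each equal to $n+O(L^3)$. Hence, for some such length $n'$, a random pair of lengths $n',n+|v|$ appears in the image with at least $ne^{-O(L^3)}$ values of $i$ on average. Values of $i$ that are $3kL^3$ apart give disjoint occurrences in its leader. Since $H\ge D+\theta\nu(\text{leader})$ for every pair,
$$\bar H(n',n+|v|)\ge\bar D(n',n+|v|)+\theta ne^{-O(L^3)}.$$
The last term is $n^{1-o(1)}$, because $L^3=\ell^9$ and $\log n\ge\ell^{10}$. Changing both lengths to $n$ costs $O(L^3)$, and $\bar D(n,n)\ge\alpha n$. $\square$

### 4.2 Passage to all lengths

The last step is the block argument used for rates of convergence, which goes back to [Alexander, 1994].

*Proof of Theorem 4* Fix a large $\ell$, and with it $n$ and $\theta$. Let $X,Y$ now have length $N\to\infty$, and put $T=\lfloor2N/n\rfloor$. Cut an alignment at its first vertex $(i,j)$ with $i+j\ge tn$, for $t=1,\dots,T$. There are at most $(3n+6)^T$ possible lists of cuts.

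Each of the first $T$ pieces aligns words of lengths $a,b$ with $|a+b-n|\le1$. Occurrences are defined symmetrically, so
$$2\bar H(a,b)=\bar H(a,b)+\bar H(b,a)\ge\bar H(a+b,a+b)-\theta\ge\alpha n+n^{3/4}-7.$$
For a fixed list of cuts, consider the sum of $H$ over these pieces. By (2), it falls more than $Nn^{-1/3}$ below its mean with probability at most $2\exp(-Nn^{-2/3}/9)$. For large $n$ this outweighs the number of lists, which is $\exp(O(N\log n/n))$. Since $h$ is nonnegative and superadditive,
$$H(X,Y)\ge\alpha N+\tfrac12Nn^{-1/4}$$
outside an event of exponentially small probability in $N$. By (2), outside another such event, $D(X,Y)\le\alpha N+\frac14Nn^{-1/4}$. Every optimal alignment $P$ then satisfies
$$\theta\nu(P)=h(P)-D(X,Y)\ge H(X,Y)-D(X,Y)\ge\tfrac14Nn^{-1/4}.\qquad\square$$

**Conclusions:** Under any metric scheme with a constant weight per space, optimal alignments of random sequences contain every prescribed pair of words with positive density. In the 2-parameter model, the limit of the alignment polygons therefore has an edge for every rational $\mu\in(0,2]$. At these schemes, which include ordinary edit distance, even the limiting proportion of mismatches depends on how ties are broken. The constants we obtain are very small. We have not treated gap-opening penalties, and we do not know whether $\alpha$ is differentiable at every irrational point.

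## References

Alexander, K. S. (1994). The rate of convergence of the mean length of the longest common subsequence. *Ann. Appl. Probab.* 4.

van den Berg, J. and Kesten, H. (1993). Inequalities for the time constant in first-passage percolation. *Ann. Appl. Probab.* 3.

Chvátal, V. and Sankoff, D. (1975). Longest common subsequences of two random sequences. *J. Appl. Probab.* 12.

Gusfield, D., Balasubramanian, K. and Naor, D. (1994). Parametric optimization of sequence alignment. *Algorithmica* 12.

Hauser, R. and Matzinger, H. (2012). Distribution of aligned letter pairs in optimal alignments of random sequences. arXiv:1211.5491.

Hauser, R., Matzinger, H. and Popescu, I. (2014). An upper bound on the convergence rate of a second functional in optimal sequence alignment. arXiv:1409.7713.

Houdré, C. and Matzinger, H. (2016). Closeness to the diagonal for longest common subsequences in random words. *Electron. Commun. Probab.* 21.

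Jacquet, A. (2023). Geodesics in first-passage percolation cross any pattern. *Electron. J. Probab.* 28.

Krishnan, A., Rassoul-Agha, F. and Seppäläinen, T. (2023). Geodesic length and shifted weights in first-passage percolation. *Comm. Amer. Math. Soc.* 3.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press.

Mihaescu, R. (2005). Parametric inference. Chapter 5 of *Algebraic Statistics for Computational Biology*, Cambridge University Press.

Sellers, P. H. (1974). On the theory and computation of evolutionary distances. *SIAM J. Appl. Math.* 26.

Steele, J. M. and Zhang, Y. (2003). Nondifferentiability of the time constants of first-passage percolation. *Ann. Probab.* 31.

Vinzant, C. (2009). Lower bounds for optimal alignments of binary sequences. *Discrete Appl. Math.* 157; arXiv:0807.0051.
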